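# Zeros of multiplicative noise and transient synchronization in strongly coupled FitzHugh-Nagumo networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hasegawa observed that independent multiplicative noises raise a peak in the synchronization ratio $S$ of a diffusively coupled FitzHugh-Nagumo ensemble after a spike. We ask how many neurons such a peak can hold, and how far this number can be raised by choosing the noise amplitude $G(x)$. We consider identical neurons with a common initial state, on any undirected network and over a fixed time interval. The size $N$ and the spectral gap of the Laplacian both tend to infinity. The function $G$ is fixed and smooth with bounded derivatives, and the noise need not be weak. Let $\zeta_n=\sum\lambda^{-n}$, summed over the nonzero Laplacian eigenvalues. While the noise stays away from zero along the limiting orbit, $S\to1$ if and only if $\zeta_1\to0$. If the noise is purely multiplicative and the orbit crosses a simple zero of $G$ at nonzero speed, $S$ has a Lorentzian peak, whose height tends to 1 if and only if $\zeta_3\to0$. Once the noise has acted, no choice of $G$ gives $S\to1$ unless $\zeta_4\to0$, and crossing a double zero attains this bound. For all-to-all coupling of strength $J\to\infty$, the three conditions are $N\ll J$, $N\ll J^3$ and $N\ll J^4$.

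## 1. INTRODUCTION

Diffusive coupling draws noisy neurons together, and much is known about the spread that remains.

(1) For FitzHugh-Nagumo (FN) neurons with additive noise and all-to-all coupling $J$, the spread vanishes as $J\to\infty$ [3, 4]. For $N=\infty$, the voltage distribution approaches a Gaussian of width proportional to $J^{-1/2}$ [5].

(2) Upper bounds on the spread are available for Hodgkin-Huxley neurons with channel noise [6].

(3) For linear or linearized dynamics with additive white noise on a graph, the spread is governed by the total effective resistance, that is, by $\zeta_1$ [7, 8]. Higher sums $\zeta_n$ occur in the linear response to pulses and to colored noise [9].

Hasegawa [1] studied FN neurons with multiplicative noise of amplitude $\alpha G(x)$, using the augmented moment method (AMM) [2] and simulations. His synchronization ratio $S$ is the correlation coefficient of two voltages. For $G(x)=x$, $J=1$ and $N=100$, raising $\alpha$ from 0 to 0.05 lowered $S$ at the firing time from 0.30 to 0.03. It also raised a later peak of $S$ from 0.44 to 0.91. He attributed the enhancement to the feedback term of the diffusive coupling.

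Since $G$ is arbitrary in that model, two questions arise. Does the peak change the order of magnitude of the number of neurons that a given coupling can synchronize? If so, which $G$ is best? We answer both for strong coupling, on arbitrary networks and finite time intervals. A peak forms when the mean voltage passes through a zero of $G$. At a simple zero, $\zeta_3$ replaces $\zeta_1$. Zeros of higher order improve this only to $\zeta_4$, because the recovery variables store earlier noise and return it to the voltages.

The results in (1)-(3) do not reach this scale. For $N\asymp J^3$, the fluctuations to be computed have size $J^{-3/2}$, while the nonlinear corrections during the spike have the larger size $J^{-1}$. We control these corrections without any moment closure.

Section 2 contains the theorems and their proofs, with one estimate deferred to the Appendix. Section 3 applies them to the pulse response of Ref. [1]. Section 4 discusses their scope.

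## 2. Strongly coupled FN networks

### 2.1 Model and response functions

On $0\le t\le T$ we consider the Stratonovich equations

$$\dot x_i=F(x_i)-c\,y_i+\alpha G(x_i)\eta_i+\beta\xi_i+\sum_jw_{ij}(x_j-x_i)+I(t),\qquad \dot y_i=b\,x_i-d\,y_i, \tag{1}$$

for $i=1,\dots,N$. The $\eta_i$ and $\xi_i$ are independent standard white noises. We assume the following throughout.

- $F(x)=kx(x-a)(1-x)$, with $k,b,c>0$ and $d\ge0$. The input $I$ is piecewise Lipschitz.
- $G$ is $C^3$, and $G'$, $G''$, $G'''$ are bounded.
- All neurons start from the same deterministic point.
- The weights $w_{ij}=w_{ji}\ge0$ define a connected graph.
- Only $N$, the weights and $\beta$ may vary, and $\beta\ge0$ stays bounded. Constants $C$ never depend on these three.

Let $L$ be the graph Laplacian, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $\phi_\nu$. Let $P$ be the orthogonal projection onto vectors of sum zero. Put

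$$\Lambda=\lambda_2,\qquad \zeta_n=\sum_{\nu\ge2}\lambda_\nu^{-n},\qquad \delta=N^{-1}+\Lambda^{-1}.$$

We always take $\Lambda\ge1$. With $X=N^{-1}\sum_ix_i$, define

$$\mu=\mathbb EX,\qquad \gamma=\frac1N\sum_i\operatorname{Var}x_i,\qquad \rho=\operatorname{Var}X,\qquad S=\frac{N\rho/\gamma-1}{N-1}. \tag{2}$$

Thus $S$ is the average covariance of distinct neurons divided by the average variance. For $w_{ij}=J/(N-1)$ it is the ratio used in Ref. [1].

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $|\cdot|_n$ for the $\ell^n$ norm of a vector. Powers and inequalities of vectors are componentwise, and scalars are identified with constant vectors.

Set $h=\alpha G$ and $f=F+hh'/2$. Then $f'\le C$ and $|f''(x)|\le C(1+|x|)$. The solution of Eq. (1) has the same law as that of the Itô system with

$$\mathrm dx_i=[f(x_i)-cy_i-(Lx)_i+I]\,\mathrm dt+\varsigma(x_i)\,\mathrm dB_i .$$

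Here the $B_i$ are independent Brownian motions with filtration $\mathcal F_t$. We take $\varsigma=(\beta^2+h^2)^{1/2}$ if $\beta>0$ and $\varsigma=h$ if $\beta=0$, so that $|\varsigma'|\le C$.

Define the response function $\psi_\lambda(t,s)=\psi(t)$ by

$$\dot\psi=[f'(\mu)-\lambda]\psi-c\chi,\qquad \dot\chi=b\psi-d\,\chi,\qquad \psi(s)=1,\quad\chi(s)=0. \tag{3}$$

Let $\Psi(t,s)$ be the matrix obtained by substituting $L$ for $\lambda$. Let $r_i=f(x_i)-f(\mu)-f'(\mu)(x_i-\mu)$. Variation of constants gives the exact identity

$$x(t)-\mathbb Ex(t)=\int_0^t\Psi(t,s)\,\varsigma(x(s))\,\mathrm dB(s)+\int_0^t\Psi(t,s)\,[r(s)-\mathbb Er(s)]\,\mathrm ds, \tag{4}$$

where $\varsigma(x)\,\mathrm dB$ has components $\varsigma(x_i)\,\mathrm dB_i$. We call the two integrals the noise term and the remainder.

**Lemma 1.** *For $\lambda\ge1$ and $u=t-s\ge0$,*

$$|\psi_\lambda(t,s)|\le C(e^{-\lambda u}+\lambda^{-2}), \tag{5}$$

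$$\psi_\lambda(t,s)=e^{-\lambda u}-bc\,\lambda^{-2}e^{-ud}+O(\lambda^{-1}e^{-\lambda u/2}+\lambda^{-3}). \tag{6}$$

*Proof.* The mean $\mu$ is bounded, by the moment bound in Lemma 2 below, whose proof does not use this lemma. Hence $E(t,s):=\exp\int_s^t[f'(\mu)-\lambda]=e^{-\lambda u}(1+O(u))$. Equation (3) reads

$$\psi(t)=E(t,s)-c\int_s^tE(t,t')\chi(t')\,\mathrm dt',\qquad \chi(t)=b\int_s^te^{-(t-t')d}\psi(t')\,\mathrm dt'.$$

Therefore $|\psi(t)|\le Ce^{-\lambda u}+C\lambda^{-1}\int_s^t|\psi|$, and Gronwall's inequality gives $\int_s^t|\psi|\le C/\lambda$. This shows that $\psi=E+O(\lambda^{-2})$, which proves Eq. (5). The second relation now gives $\chi=b\lambda^{-1}e^{-ud}+O(\lambda^{-1}e^{-\lambda u}+\lambda^{-2})$. Inserting this in the first gives Eq. (6). ∎

The term $bc\lambda^{-2}e^{-ud}$ is the delayed return of a perturbation through the recovery variable.

The next lemma is a Poincaré inequality that holds uniformly over networks. Its derivation from the Clark-Ocone formula follows a method used for stochastic heat equations [11].

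**Lemma 2.** *Let $p\ge2$ be even. Then $\|x_i(t)\|_p+\|y_i(t)\|_p\le C$. Moreover, there are symmetric matrices $K(u)$, functions of $L$, with eigenvalues at most $C$ in modulus for $\nu=1$ and at most $C(e^{-\lambda_\nu u}+\lambda_\nu^{-2})$ for $\nu\ge2$, that have the following property. Let $\varphi\in C^1$ have a derivative of polynomial growth, and put*

$$Y=\sum_iv_i\varphi(x_i(t)),\qquad \hat v_i=|v_i|\,\|\varphi'(x_i(t))\|_{2p}.$$

*Then, for $t'\le t$,*

$$\|\mathbb E[Y|\mathcal F_{t'}]-\mathbb EY\|_p^2\le C\int_0^{t'}|K(t-s)\hat v|_2^2\,\mathrm ds\le C|\hat v|_2^2. \tag{7}$$

*Proof.* Convexity gives $px_i^{p-1}(x_j-x_i)\le x_j^p-x_i^p$. By Itô's formula,

$$\frac{\mathrm d}{\mathrm dt}\mathbb Ex^p\le-L\,\mathbb Ex^p+C(1+\mathbb Ex^p+\mathbb Ey^p),\qquad \frac{\mathrm d}{\mathrm dt}\mathbb Ey^p\le C(\mathbb Ex^p+\mathbb Ey^p).$$

Since $e^{-Lu}$ is a stochastic matrix, Duhamel's formula and Gronwall's inequality for the largest component give the moment bound.

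For Eq. (7), first continue $f$ linearly outside $[-R,R]$. This preserves $f'\le C$ and the moment bounds. The solution is then Malliavin differentiable [10, Sec. 2.2]. Its derivative $(x',y')=\mathcal D_s^l(x,y)$ with respect to $B_l$ at time $s$ solves

$$\mathrm dx_i'=[f'(x_i)x_i'-cy_i'-(Lx')_i]\,\mathrm dt+\varsigma'(x_i)x_i'\,\mathrm dB_i,\qquad \dot y_i'=bx_i'-d\,y_i',$$

with $x_i'(s)=\delta_{il}\varsigma(x_l(s))$ and $y'(s)=0$.

Put $m_i=\|x_i'\|_{2p}$ and $n_i=\|y_i'\|_{2p}$. Itô's formula and Hölder's inequality give

$$\dot m\le(C-L)m+cn,\qquad \dot n\le bm.$$

At a zero of a norm, one adds a small constant before taking the root and then lets it tend to zero. This system has nonnegative off-diagonal coefficients, so the comparison principle gives $\|\mathcal D_s^lx_i(t)\|_{2p}\le CK_{il}(t-s)$. Here $K(u)$ is the upper left block of

$$\exp\left[u\begin{pmatrix}C-L&c\\ b&0\end{pmatrix}\right].$$

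Its eigenvalues are bounded exactly as in the proof of Eq. (5).

The Clark-Ocone formula [10, Sec. 1.3] states that $Y-\mathbb EY=\sum_l\int_0^t\mathbb E[\mathcal D_s^lY|\mathcal F_s]\,\mathrm dB_l$. By the Burkholder and Minkowski inequalities, the left side of Eq. (7) is at most $C\sum_l\int_0^{t'}\|\mathcal D_s^lY\|_p^2\,\mathrm ds$. Hölder's inequality gives $\|\mathcal D_s^lY\|_p\le C(K(t-s)\hat v)_l$.

Finally, let $R\to\infty$. The truncated and original solutions agree until they leave $[-R,R]^N$. By the moment bounds they converge in every $L^p$, and no constant depends on $R$. ∎

### 2.2 Network dependence of the fluctuations

Put $g(t)=h(\mu(t))$ and $q(t)=\beta^2+g(t)^2$, and define

$$V(t)=\int_0^t\psi_0(t,s)^2q(s)\,\mathrm ds,\qquad U(t)=b^2c^2\int_0^te^{-2(t-s)d}q(s)\,\mathrm ds,$$

$$W(t)=\tfrac12q\,\zeta_1-\tfrac12g\dot g\,\zeta_2+\tfrac14\dot g^2\,\zeta_3+U\zeta_4, \tag{8}$$

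$$\Omega(t)=1+q\,\zeta_1+h'(\mu)^2\zeta_3+\zeta_4 .$$

We will show that $V$ describes the collective fluctuation and $W$ the total of the other modes. The quantity $\Omega$ sets the scale of the error.

For a function $\varphi(\lambda)$, let $\operatorname{dg}[\varphi]$ be the vector with components $\sum_{\nu\ge2}\varphi(\lambda_\nu)\phi_\nu(i)^2$. Define

$$\kappa(u)=\operatorname{dg}[e^{-\lambda u}+\lambda^{-4}],\qquad \tilde\kappa(u)=\operatorname{dg}[\lambda^{-1}e^{-\lambda u}+\lambda^{-4}].$$

For fixed $t$, put $Q[v]=\int_0^t\kappa(t-s)\cdot v(s)\,\mathrm ds$, and define $\tilde Q$ in the same way from $\tilde\kappa$.

The coupling cancels in the equation for $\mu$, so $|\dot\mu|\le C$. Taylor's formula and direct integration give

$$q(t-u)\le C\omega(u),\qquad \int_0^T|\kappa(u)|_1\,\omega(u)\,\mathrm du\le C\Omega(t), \tag{9}$$

where $\omega(u)=q(t)+h'(\mu(t))^2u^2+u^4$.

The errors in Eq. (4) are controlled by

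$$D_i(s)=\|x_i(s)-\mu(s)\|_8^2,\qquad H_i(s)=\|h(x_i(s))-g(s)\|_2^2\le CD_i(s).$$

Indeed, $|f'(x)-f'(\mu)|\le C|x-\mu|(1+|x|)$, so Lemma 2 gives

$$|\mathbb Er_i|\le CD_i,\qquad \operatorname{Var}(v\cdot r)\le C\sum_iv_i^2D_i. \tag{10}$$

**Lemma 3.** *There is a constant $\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$ and $s,t\le T$,*

$$\frac1N\sum_iD_i(s)\le C\delta, \tag{11}$$

$$\operatorname{dg}[\lambda^{-4}]\cdot D(s)\le C(1+\zeta_4)/\Lambda, \tag{12}$$

$$Q[H]+\tilde Q[D]\le C\Lambda^{-1/2}\Omega(t). \tag{13}$$

The proof is in the Appendix.

Let $(\bar x,\bar y)$ be the *limiting orbit*, the solution of $\dot{\bar x}=f(\bar x)-c\bar y+I$, $\dot{\bar y}=b\bar x-d\,\bar y$ from the common initial point. A *window* is a fixed closed interval $\mathcal T\subset(0,T]$ that contains no jump of $I$.

**Theorem 1.** *The following hold for every network with $N\ge2$ and $\Lambda\ge\Lambda_0$.*

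*(i) On $[0,T]$, $|\mu-\bar x|\le C\delta$ and $|N\rho-V|\le C\delta^{1/2}$. Except at jumps of $I$, also $|\dot\mu-\dot{\bar x}|\le C\delta$.*

*(ii) On any window, $|N(\gamma-\rho)-W|\le C\Lambda^{-1/4}\Omega$.*

*(iii) On $[0,T]$, for every $\epsilon>0$,*

$$N(\gamma-\rho)\ge(U-C\epsilon)\zeta_4-C_\epsilon\Lambda^{-1/2}(1+\zeta_4).$$

*Proof.* (i) By Eqs. (10) and (11), $\mu$ and the mean recovery variable solve the equations of the limiting orbit with an additional input $N^{-1}\sum_i\mathbb Er_i=O(\delta)$. Gronwall's inequality gives the claims about $\mu$.

Now project Eq. (4) onto $\phi_1=N^{-1/2}(1,\dots,1)$. The left side has variance $N\rho$. By Eqs. (10) and (11), the noise term has variance $V+O(\delta^{1/2})$ and the remainder has $L^2$ norm $O(\delta^{1/2})$.

(ii) We have $N(\gamma-\rho)=\mathbb E|P(x-\mathbb Ex)|_2^2$. After applying $P$, the noise term has mean square

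$$A=\int_0^t\operatorname{dg}[\psi_\lambda(t,s)^2]\cdot[\beta^2+\mathbb Eh(x(s))^2]\,\mathrm ds.$$

Let $A_0$ be the same integral with the bracket replaced by $q(s)$. Equations (5) and (9) give $A_0\le C\Omega$. The triangle inequality gives $|\sqrt A-\sqrt{A_0}|^2\le CQ[H]$.

By Eqs. (5) and (10) and the Cauchy-Schwarz inequality in $s$, the remainder in mode $\nu$ has variance at most

$$C\int_0^t\left(\lambda_\nu^{-1}e^{-\lambda_\nu(t-s)}+\lambda_\nu^{-4}\right)\sum_i\phi_\nu(i)^2D_i(s)\,\mathrm ds.$$

The sum over $\nu\ge2$ is $C\tilde Q[D]$. Hence Eq. (13) gives $|N(\gamma-\rho)-A_0|\le C\Lambda^{-1/4}\Omega$.

It remains to evaluate $A_0$. Squaring Eq. (6) gives

$$\psi_\lambda^2=e^{-2\lambda u}+b^2c^2\lambda^{-4}e^{-2ud}+O(\lambda^{-1}e^{-\lambda u/2}+\lambda^{-5}).$$

Since $q(t-u)\le C\omega(u)$, it follows that

$$A_0=\sum_{\nu\ge2}\int_0^te^{-2\lambda_\nu u}q(t-u)\,\mathrm du+U\zeta_4+O(\Omega/\Lambda).$$

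For $t$ in the window, part (i) gives $|\dot\mu(t)-\dot\mu(t-u)|\le C(u+\delta)$ for almost every $u$. Thus

$$g(t-u)=g(t)-\dot g(t)u+\varrho(u),\qquad |\varrho(u)|\le C\left(u^2+|h'(\mu(t))|\,\delta u\right).$$

Using $\zeta_3\le N\Lambda^{-3}$, we find

$$\sum_{\nu\ge2}\int_0^te^{-2\lambda_\nu u}\varrho(u)^2\,\mathrm du\le C\left(\zeta_5+h'(\mu)^2\delta^2\zeta_3\right)\le C\Omega/\Lambda.$$

Dropping $\varrho$ therefore costs $O(\Lambda^{-1/2}\Omega)$. Extending the resulting integrals to infinity costs $O(\zeta_5)$, because $t$ is bounded away from 0. The claim now follows from

$$\int_0^\infty e^{-2\lambda u}[\beta^2+(g-\dot gu)^2]\,\mathrm du=\frac q{2\lambda}-\frac{g\dot g}{2\lambda^2}+\frac{\dot g^2}{4\lambda^3}.$$

(iii) We may assume that $t'=t-2\epsilon>0$, since otherwise $U\le C\epsilon$. Apply $P$ to Eq. (4) and condition on $\mathcal F_{t'}$. Conditioning can only decrease the mean square.

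For $u\ge\epsilon$, Eq. (6) reads $\psi_\lambda=-bc\lambda^{-2}e^{-ud}+O_\epsilon(\lambda^{-3})$. The conditioned noise term is the integral over $[0,t']$. By Eq. (12) and $H\le CD$, its mean square is

$$(U+O(\epsilon))\zeta_4+O_\epsilon\left(\Lambda^{-1/2}(1+\zeta_4)\right).$$

By Eqs. (10) and (12), the part of the remainder with $s\le t-\epsilon$ has mean square at most $C_\epsilon(1+\zeta_4)/\Lambda$.

For $s>t-\epsilon$, apply Eq. (7) to each $r_i(s)$ and sum over $i$. Since $s-t'\ge\epsilon$,

$$\mathbb E\,\big|\mathbb E[r(s)|\mathcal F_{t'}]-\mathbb Er(s)\big|_2^2\le C\int_0^{t'}\operatorname{tr}K(s-s')^2\,\mathrm ds'\le C_\epsilon(1+\zeta_4).$$

The operator norm of $\Psi(t,s)P$ has integral at most $C/\Lambda$. This part therefore has mean square at most $C_\epsilon(1+\zeta_4)/\Lambda^2$. The triangle inequality completes the proof. ∎

### 2.3 Synchronization ratio

In this subsection $N\to\infty$ and $\Lambda\to\infty$, at arbitrary relative rates. We fix a window $\mathcal T$ and assume that the noise has acted before it begins:

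$$\liminf\int_0^{\min\mathcal T}[\beta^2+h(\bar x(s))^2]\,\mathrm ds>0. \tag{14}$$

By Theorem 1(i), $U$ and $V$ may be computed up to $o(1)$ with $\bar x$ in place of $\mu$. They are then quantities of a single deterministic neuron.

**Theorem 2.** *Let $N,\Lambda\to\infty$ and assume Eq. (14). For every admissible $G$, uniformly on $\mathcal T$,*

$$S\le\frac V{V+U\zeta_4}+o(1), \tag{15}$$

*and $U,V$ are bounded above and away from zero. If, in addition, $\beta^2+h(\bar x)^2+\dot{\bar x}^2$ is bounded away from zero on $\mathcal T$, then, uniformly on $\mathcal T$,*

$$S=\frac V{V+W}+o(1). \tag{16}$$

*Proof.* The upper bounds on $U,V$ and the lower bound on $U$ are immediate. To bound $V$ below, replace $\mu$ by $\bar x$, and let $\Phi(t,s)$ be the propagator of Eq. (3) at $\lambda=0$. Its first row never vanishes, and

$$\partial_s\Phi_{11}=-f'(\bar x(s))\Phi_{11}-b\Phi_{12}.$$

So $\psi_0=\Phi_{11}$ has only simple zeros in $s$. Equation (14) makes $V$ positive, and compactness in $(t,\beta)$ makes the bound uniform.

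Since $0\le\rho\le\gamma$, we have

$$S=\frac{N\rho}{N\rho+N(\gamma-\rho)}+O(1/N).$$

Theorem 1(i) and (iii), with $\epsilon$ arbitrarily small, give Eq. (15).

Next, $\zeta_2^2\le\zeta_1\zeta_3$ implies $\frac12|g\dot g|\zeta_2\le2^{-1/2}(\frac12g^2\zeta_1+\frac14\dot g^2\zeta_3)$. Therefore

$$W\asymp q\,\zeta_1+\dot g^2\zeta_3+\zeta_4. \tag{17}$$

Under the additional hypothesis, at each time either $q$ or $\dot\mu^2$ exceeds a fixed positive constant. Since $\dot g=h'(\mu)\dot\mu$ and $\zeta_3\le\zeta_1$, both cases give $\Omega\le C(1+W)$. Equation (16) follows from Theorem 1(ii). ∎

Let $S_m=\max_{t\in\mathcal T}S(t)$. We say that *$\zeta_n$ is the threshold* if $S_m\to1$ exactly when $\zeta_n\to0$, and $S_m\to0$ exactly when $\zeta_n\to\infty$.

**Theorem 3.** *Let $N,\Lambda\to\infty$ and assume Eq. (14).*

*(i) No zero. If $\beta^2+h(\bar x)^2$ is bounded away from zero on $\mathcal T$, then $\zeta_1$ is the threshold.*

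*(ii) Simple zero. Let $\beta\to0$. Suppose that $h(\bar x(t))$ has exactly one zero $t_0$ in $\mathcal T$, that $t_0$ is interior, and that $v=h'(\bar x(t_0))\dot{\bar x}(t_0)\ne0$. Then $g$ has a zero $t_N\to t_0$. For $t-t_0\to0$,*

$$S(t)=\left\{1+\frac1{V(t_0)}\left[\frac{\beta^2\zeta_1}2+\frac{v^2\zeta_*}8+\frac{v^2\zeta_1}2\Big(t-t_N-\frac{\zeta_2}{2\zeta_1}\Big)^2\right]\right\}^{-1}+o(1), \tag{18}$$

*where $\zeta_*=2\zeta_3-\zeta_2^2/\zeta_1$ lies between $\zeta_3$ and $2\zeta_3$. Up to $o(1)$, $S_m$ is the height of this Lorentzian. If $\beta^2\zeta_1\to0$, then $\zeta_3$ is the threshold.*

*(iii) Multiple zero. Let $\beta^2\zeta_1\to0$. Suppose that $h=h'=0$ at $\bar x(t_0)$ and $\dot{\bar x}(t_0)\ne0$, for some interior point $t_0$ of $\mathcal T$. Then equality holds in Eq. (15) at some times $t_N\to t_0$, and $\zeta_4$ is the threshold.*

*Proof.* (i) Equation (16) applies, and Eq. (17) gives $W\asymp\zeta_1$.

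(ii) Equation (16) again applies. By Theorem 1(i), $g\to h(\bar x)$ in $C^1(\mathcal T)$, which gives $t_N$. For $t-t_0\to0$ we have

$$g=v(t-t_N)(1+o(1)),\qquad \dot g=v(1+o(1)),\qquad \zeta_4\le\zeta_3/\Lambda.$$

By Eq. (17), dropping these relative errors and the term $U\zeta_4$ changes $W$ by a factor $1+o(1)$. Completing the square in Eq. (8) gives Eq. (18).

The center of the Lorentzian is within $1/(2\Lambda)$ of $t_N$, and there $W=o(\zeta_1)$. At times bounded away from $t_0$ we have $W\asymp\zeta_1$. Such times cannot give a higher value of $S$, up to $o(1)$.

(iii) By Theorem 1(i), there are $t_N\to t_0$ with $\mu(t_N)=\bar x(t_0)$. At these times $g=\dot g=h'(\mu)=0$. Theorem 1(ii) then gives $N(\gamma-\rho)=U\zeta_4+o(1+\zeta_4)$, which is equality in Eq. (15). The same inequality bounds $S$ at all other times of $\mathcal T$. ∎

## 3. CALCULATED RESULTS

We first check that the pulse response of Ref. [1] meets the hypotheses. Take $k=0.5$, $a=0.1$, $b=0.015$, $d=0.003$ and, as in Ref. [2], $c=1$. Start at the origin, with $I=0.1$ for $40\le t\le50$ and $I=0$ otherwise.

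**Proposition.** *Let $0<\alpha\le0.5$, and let $G(x)=x$ or $G(x)=x^2/(1+x^2)$. Then $\bar x$ is positive on an interval $(40,t_0)$ with $50<t_0<\infty$. Moreover, $\bar x(t_0)=0$ and $\dot{\bar x}(t_0)=-\bar y(t_0)<0$.*

*Proof.* The orbit rests at the origin until $t=40$. After that, $\bar x$ and $\bar y$ are positive until $\bar x$ first returns to zero, and $\bar y$ is still positive at such a return. The return is therefore the blow-up time of $\vartheta=\bar y/\bar x$, which starts from 0 and satisfies

$$\dot\vartheta=b-\left[d+\frac{f(\bar x)+I}{\bar x}\right]\vartheta+\vartheta^2.$$

During the pulse, $\bar x$ cannot pass the first positive zero of $f+0.1$, so the bracket is nonnegative. Blow-up then needs a time of at least $\pi/(2\sqrt b)>10$, and does not occur during the pulse.

For both choices of $G$ we have $0\le GG'/x\le1$. After the pulse, the bracket is thus at most $d+k(1-a)^2/4+\alpha^2/2<0.23$. Hence $\dot\vartheta\ge0.015-0.23\,\vartheta+\vartheta^2$. This quadratic has no real root, so $\vartheta$ blows up in finite time. ∎

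Take $T>t_0$ and a small window around $t_0$. Theorem 3(ii) then applies to $G(x)=x$, and Theorem 3(iii) applies to $G(x)=x^2/(1+x^2)$.

For the coupling $w_{ij}=J/(N-1)$ of Ref. [1], all nonzero eigenvalues equal $JN/(N-1)$, so $\zeta_n\sim N/J^n$. With $G(x)=x$, $N,J\to\infty$ and $\beta\to0$, Eq. (18) becomes, for $\tau\to0$,

$$S(t_N+\tau)=\left\{1+\frac N{V(t_0)}\left[\frac{\beta^2}{2J}+\frac{\alpha^2\bar y(t_0)^2}{8J^3}\left(1+(2J\tau-1)^2\right)\right]\right\}^{-1}+o(1). \tag{19}$$

The center of the peak lags the zero crossing of the mean voltage by $1/(2J)$. For $N\asymp J^3$, the peak has width of order $1/J$, and additive noise destroys it when $\beta\gg1/J$.

Other networks require only their spectra. On a periodic lattice of side $\ell$ and dimension $m$, with nearest-neighbor weight $J$, we have $\Lambda\asymp J/\ell^2$ and $\zeta_n\asymp J^{-n}\ell^{\max(2n,m)}$. There is an extra factor $\ln\ell$ when $m=2n$. Under the hypotheses of Theorem 3, with $\beta=0$ in the last two columns, the conditions for $S_m\to1$ are as follows.

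| Network | No zero | Simple zero | Multiple zero (optimal) |
|---|---|---|---|
| All-to-all | $J\gg N$ | $J\gg N^{1/3}$ | $J\gg N^{1/4}$ |
| Bounded-degree expander, edge weight $J$ | $J\gg N$ | $J\gg N^{1/3}$ | $J\gg N^{1/4}$ |
| Cubic lattice | $J\gg N$ | $J\gg N^{2/3}$ | $J\gg N^{2/3}$ |
| Square lattice | $J\gg N\ln N$ | $J\gg N$ | $J\gg N$ |

On lattices of dimension at most five, a simple zero thus requires nothing beyond the standing assumption $\Lambda\to\infty$.

The data of Ref. [1] have $J=1$, so the following comparison is only a consistency check. For weak noise, we drop the remainder in Eq. (4) and replace $h(x_i)$ by $g$. Both $\gamma$ and $\gamma-\rho$ are then linear in $(\alpha^2,\beta^2)$, and at a fixed time

$$1-S=(1-S|_{\alpha=0})\,\frac{1+a_1\alpha^2/\beta^2}{1+a_2\alpha^2/\beta^2}.$$

Here $a_1$ is the average of $\mu(s)^2$ with weight $\psi_\Lambda(t,s)^2$, which is concentrated on the recent past. We fit $a_1$ and $a_2$ to the reported values at $\alpha/\beta=0$, 2 and 50, ignoring the small drift of the peak time.

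| Time | Reported $S$ at $\alpha/\beta=0,\,2,\,50$ | Predicted at $\alpha/\beta=10$ | Reported at $\alpha/\beta=10$ | $\sqrt{a_1}$ |
|---|---|---|---|---|
| Firing | 0.30, 0.205, 0.03 | 0.048 | 0.05 | 0.43 |
| Peak | 0.44, 0.526, 0.910 | 0.841 | 0.838 | 0.09 |

The last column indicates that the mean voltage is close to the zero of $G$ just before the reported peak.

## 4. CONCLUSION AND DISCUSSION

The three thresholds have a simple interpretation. The collective mode accumulates noise over the whole spike, whereas a mode with eigenvalue $\lambda$ mainly remembers the last $1/\lambda$ units of time. This gives it a variance of order $\lambda^{-1}$. Near a simple zero, the noise amplitude during that time is itself of order $1/\lambda$, so the variance falls to $\lambda^{-3}$. A flatter zero exposes the delayed term in Eq. (6), which contributes $\lambda^{-4}$ regardless of the present noise. The change of exponent thus uses both the feedback term identified in Ref. [1] and a zero of $G$. Such zeros occur naturally, since conductance noise is proportional to the distance from a reversal potential [12].

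Our argument does not use the AMM equations. In particular, Eq. (28) of Ref. [1] contains the term $2\alpha^2\rho$, while summing its Eq. (15) gives $\alpha^2(\rho+\gamma/N)$. The difference vanishes at leading order for weak noise, but cannot be neglected for general $\alpha$.

For $N,\Lambda\to\infty$, and once the noise has acted, we have proved the following.

(a) While the noise stays away from zero on the orbit, the threshold is $\zeta_1$, for additive and multiplicative noise alike.

(b) When additive noise is negligible, crossing a simple zero of $G$ at nonzero speed produces a Lorentzian peak with threshold $\zeta_3$.

(c) No fixed admissible $G$ improves on $\zeta_4$, and a similar crossing of a double zero attains it.

These statements concern equal-time correlations over a finite time, for identical neurons with identical initial states. They do not imply lasting synchrony. They also do not cover bounded $\Lambda$, sigmoid coupling, or functions $G$ that change with the network. Within this scope, no regularity of the network and no smallness of $\alpha$ is needed.

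## Appendix: Proof of Lemma 3

Put

$$\sigma=\operatorname{dg}[\lambda^{-1}],\qquad \tilde\sigma=\operatorname{dg}[\lambda^{-2}],\qquad \Delta=[(1+\zeta_4)/\Lambda]^{1/5}.$$

Then $\sigma\le1/\Lambda$ and $\Delta^5\le\Omega/\Lambda$. Also $\tilde\kappa\le\kappa$, $\int_0^T\kappa\le C\sigma$ and $\int_0^T\tilde\kappa\le C\tilde\sigma$.

**Step 1: kernel bounds.** Jensen's inequality gives $|\operatorname{dg}[\varphi]|_n^n\le\sum_{\nu\ge2}|\varphi(\lambda_\nu)|^n$. We also have

$$\sum_{\nu\ge2}e^{-5\lambda_\nu u}\le Cu^{-4}e^{-\Lambda u}\zeta_4,\qquad \sum_{\nu\ge2}\lambda_\nu^{-5/2}e^{-5\lambda_\nu u/2}\le Cu^{-3/2}e^{-\Lambda u}\zeta_4 .$$

Together with $\kappa(u)\le e^{-\Lambda u}+\Lambda^{-4}$, these imply

$$\int_0^T|\kappa|_\infty\le C/\Lambda,\qquad \int_0^T|\kappa|_5\le C\Delta,\qquad \int_0^T|\tilde\kappa|_{5/2}\le C\Delta^2. \tag{A1}$$

Let $M_{ij}(t,s)=[(\Psi(t,s)P)_{ij}]^2$. This matrix is symmetric and nonnegative. Its row sums are $\operatorname{dg}[\psi_\lambda^2]\le C\kappa(t-s)$. Hence

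$$|M(t,s)v|_n\le C|\kappa(t-s)|_l\,|v|_m\qquad\text{if }\ \frac1n=\frac1l+\frac1m\le1. \tag{A2}$$

To see this, let primes denote conjugate exponents, and put $p=n'/l'$, so that $p'=m/l'$. For nonnegative vectors $e$ and $v$, two applications of Hölder's inequality give

$$\sum_{ij}e_iM_{ij}v_j\le C(\kappa\cdot e^p)^{1/p}(\kappa\cdot v^{p'})^{1/p'}\le C|\kappa|_l\,|e|_{n'}|v|_m.$$

The case $l=1$ is immediate from the row sums.

Write $(\mathcal Mv)(t)=\int_0^tM(t,s)v(s)\,\mathrm ds$. By Eqs. (A1) and (A2), for every $1\le n\le\infty$,

$$\sup_t|\mathcal Mv|_n\le(C/\Lambda)\sup_t|v|_n. \tag{A3}$$

**Step 2: a recursion.** Let $z=P\,\mathbb Ex$ and $D_i^{(p)}=\|x_i-\mu\|_p^2$, so that $D=D^{(8)}$. Decompose

$$x-\mu=(X-\mu)+z+P(x-\mathbb Ex).$$

Lemma 2 gives $\|X-\mu\|_p^2\le C/N$. For the last term use Eq. (4). Bound the noise term by the Burkholder and Minkowski inequalities, with $\|\varsigma(x_j)\|_p^2\le C(q+D_j^{(p)})$. Bound the remainder by Eq. (7) and the Cauchy-Schwarz inequality in time, with $\|f'(x_j)-f'(\mu)\|_{2p}^2\le CD_j^{(4p)}$. For even $p$, the result is

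$$D^{(p)}\le C\left[N^{-1}+z^2+\mathcal Mq+\mathcal MD^{(4p)}\right]. \tag{A4}$$

All moments are bounded, so in particular

$$D\le C(N^{-1}+z^2+\sigma). \tag{A5}$$

**Step 3: differences between the local means.** The vector $z$ vanishes on vertex-transitive networks, but not in general. Put $z_i^*=\sup_{t\le T}|z_i(t)|$. We claim that

$$|z^*|_n\le C\Lambda^{2/n-1}(1+\zeta_n)^{1/n},\qquad n=3,4,5. \tag{A6}$$

We have $\dot z=-Lz+P\theta$ and $z(0)=0$, where

$$\theta(t)=f'(\mu)z-bc\int_0^te^{-(t-s)d}z(s)\,\mathrm ds+\mathbb Er.$$

By Eqs. (10) and (A5), together with $z^2\le C|z|$ and $|\sigma|_n^n\le\zeta_n$,

$$\Theta:=\sup_t|\theta|_n\le C\left[|z^*|_n+(1+\zeta_n)^{1/n}\right].$$

The matrices $e^{-Lu}P$ and $(e^{-L\tau}-1)e^{-Lu}P$ are differences of stochastic matrices, so they have norm at most 2 on $\ell^\infty$. On $\ell^2$ their norms are at most $e^{-\Lambda u}$ and $(\tau/u)e^{-\Lambda u/2}$. Duhamel's formula and Riesz-Thorin interpolation give

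$$|z(t+\tau)-z(t)|_n\le2\Theta\left[\int_0^\tau e^{-2\Lambda u/n}\,\mathrm du+\int_0^\infty\Big(\frac\tau u\Big)^{2/n}e^{-\Lambda u/n}\,\mathrm du\right]\le C\Theta\,\tau^{2/n}\Lambda^{2/n-1}.$$

Divide $[0,T]$ into $2^j$ equal intervals. The componentwise maximum of the absolute increments over these intervals has $\ell^n$ norm at most $C\Theta\Lambda^{2/n-1}2^{j/n}2^{-2j/n}$. The sum of these maxima over $j\ge0$ dominates $z^*$. Thus $|z^*|_n\le C\Theta\Lambda^{2/n-1}$. For large $\Lambda$, the term $|z^*|_n$ in $\Theta$ can be absorbed on the left, which proves Eq. (A6).

Hölder's inequality now yields

$$\begin{aligned}\sigma\cdot(z^*)^2&\le\zeta_3^{1/3}|z^*|_3^2\le C\Lambda^{-2/3}(1+\zeta_3),\\ \tilde\sigma\cdot(z^*)^2&\le\zeta_4^{1/2}|z^*|_4^2\le C\Delta^5,\\ |z^*|_5&\le C\Delta.\end{aligned} \tag{A7}$$

Also $N^{-1}|z|_2^2\le N^{-1/2}|z^*|_4^2\le C/\Lambda$. With Eq. (A5), this proves Eq. (11). Equation (12) follows from Eqs. (A5) and (A7), since

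$$\operatorname{dg}[\lambda^{-4}]\cdot D\le C\left[\Lambda^{-4}+\tilde\sigma\cdot(z^*)^2+\zeta_4/\Lambda\right].$$

**Step 4: iteration.** Apply Eq. (A4) four times, and bound the terms under $\mathcal M^4$ by a constant. This gives $D\le C(\Gamma+Z)$, where

$$\Gamma=N^{-1}+\sum_{n=1}^3\mathcal M^nq+\mathcal M^41,\qquad Z=\sum_{n=0}^3\mathcal M^n(z^2).$$

First consider $\Gamma$. We have $Q[N^{-1}]\le C\zeta_1/N\le C/\Lambda$. Four applications of Eq. (A2) with $l=5$, followed by Hölder's inequality, give $Q[\mathcal M^41]\le C\Delta^5$.

The term $Q[\mathcal M^nq]$ is an integral over successive time lags $u_0,\dots,u_n$. In it, $q(t-\sum_ju_j)\le C\sum_j\omega(u_j)$. For the $j$th summand, use Eq. (A2) with $|\kappa(u_j)|_1$ for that lag and $|\kappa|_\infty$ for the other $n$ lags. Equations (9) and (A1) give $Q[\mathcal M^nq]\le C\Omega\Lambda^{-n}$. Therefore

$$Q[\Gamma]\le C\Omega/\Lambda. \tag{A8}$$

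For $Z$ we need three bounds.

- Both $Q[z^2]$ and $\sup_t|\mathcal M(z^2)|_1$ are at most $C\sigma\cdot(z^*)^2$. Equations (A1), (A3) and (A7) give $Q[Z]\le C\Lambda^{-2/3}(1+\zeta_3)$.
- Equations (A3) and (A7) give $\sup_t|Z|_{5/2}\le C\Delta^2$. Pairing $Z^2$ with $\kappa$ in $\ell^5$ gives $Q[Z^2]\le C\Delta^5$.
- We have $\tilde Q[z^2]\le C\tilde\sigma\cdot(z^*)^2\le C\Delta^5$. For $n\ge1$, Eqs. (A1)-(A3) give $\sup_t|\mathcal M^n(z^2)|_{5/3}\le C\Delta^3$. Pairing with $\tilde\kappa$ in $\ell^{5/2}$ gives $\tilde Q[Z]\le C\Delta^5$.

Since $\Gamma$ is bounded, $D^2\le C(\Gamma+Z^2)$. Combining these bounds with Eq. (A8), we obtain

$$\tilde Q[D]+Q[D^2]\le C\Omega/\Lambda,\qquad h'(\mu(t))^2Q[D]\le C\Lambda^{-2/3}\Omega.$$

Finally, with $u=t-s$, Taylor's formula for $h$ gives

$$H(s)\le C\left[h'(\mu(t))^2D(s)+u^2D(s)+D(s)^2\right].$$

By the Cauchy-Schwarz inequality and Eq. (9), $Q[u^2D]\le Q[u^4]^{1/2}Q[D^2]^{1/2}\le C\Lambda^{-1/2}\Omega$. This proves Eq. (13). ∎

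## References

[1] H. Hasegawa, Effects of multiplicative noises on synchronization in finite $N$-unit stochastic ensembles: Augmented moment approach, arXiv:cond-mat/0601358.

[2] H. Hasegawa, Phys. Rev. E **67**, 041903 (2003).

[3] N. Tabareau, J.-J. Slotine and Q.-C. Pham, How synchronization protects from noise, arXiv:0801.0011.

[4] C. Quiñinao and J. D. Touboul, Clamping and synchronization in the strongly coupled FitzHugh-Nagumo model, arXiv:1804.06758.

[5] A. Blaustein and F. Filbet, Concentration phenomena in FitzHugh-Nagumo's equations: a mesoscopic approach, arXiv:2201.02363.

[6] M. Bossy, J. Fontbona and H. Olivero, Synchronization of stochastic mean field networks of Hodgkin-Huxley neurons with noisy channels, arXiv:1803.04379.

[7] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, IEEE Trans. Autom. Control **57**, 2235 (2012).

[8] G. S. Medvedev and S. Zhuravytska, The geometry of spontaneous spiking in neuronal networks, J. Nonlinear Sci. **22**, 689 (2012).

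[9] M. Tyloo, T. Coletta and Ph. Jacquod, Robustness of synchrony in complex networks and generalized Kirchhoff indices, arXiv:1710.07536.

[10] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. (Springer, 2006).

[11] L. Chen, D. Khoshnevisan, D. Nualart and F. Pu, Spatial ergodicity for SPDEs via Poincaré-type inequalities, Electron. J. Probab. **26** (2021).

[12] M. J. E. Richardson and W. Gerstner, Neural Comput. **17**, 923 (2005).
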